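# A SHORT PROOF OF THE CONVERGENCE OF A NEWTON-LIKE METHOD UNDER WEAK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Argyros and Ren for the equation $F(x)+G(x)=0$ in Banach spaces. The theorem assumes that the Gateaux derivative of $F$ and the divided differences of $G$ vary little on a ball, that the initial linear operator is invertible, and that the initial residual is small. We show that all the iteration maps are contractions of one closed ball, centered at the first iterate, with a common fixed point. The hemicontinuity hypothesis of the original theorem is not needed. As an application, the error bound is sharpened.

*2020 Mathematics Subject Classification.* 65J15, 47H10, 49M15.

*Key words and phrases.* Newton-like method, semilocal convergence, Gateaux derivative, divided difference, invariant ball.

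## 1. Introduction

Let $X$ and $Y$ be Banach spaces, and let $D\subseteq X$ be open and convex. This note concerns the equation

$$F(x)+G(x)=0, \tag{1.1}$$

in which $F:D\to Y$ is Gateaux differentiable and $G:D\to Y$ is continuous. Argyros and Ren [1] solve it by the Newton-like method (NLM)

$$x_{n+1}=x_n-A_n^{-1}\bigl(F(x_n)+G(x_n)\bigr)\qquad(n\ge0), \tag{1.2}$$

with

$$A_n=F'(z_n)+[z_n,z_{n-1};G]. \tag{1.3}$$

Here $[\cdot,\cdot;G]$ is a divided difference of $G$, and $z_n$ $(n\ge-1)$ are auxiliary points. Several earlier methods are of this type:

1. $G=0$ gives the iteration studied by Bartle [2], which is Newton's method when $z_n=x_n$.
2. $z_n=x_n$ gives the iteration of Cătinaş [3], which is the secant method when $F=0$.
3. Taking $z_n=x_n$ and omitting the divided difference gives the iteration that Vijesh and Subrahmanyam [10] studied for Gateaux differentiable $F$ and Lipschitz $G$.

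The main result of [1], Theorem 2.2, is proved by the usual scheme for such methods (compare [2] and [4, Chapter 7]). A simultaneous induction bounds the steps $\|x_{n+1}-x_n\|$ and keeps the iterates in the domain. The steps are then summed to obtain a Cauchy sequence, the limit is shown to solve (1.1), and a further computation gives uniqueness. In [1] the remainders are written as integrals, and $F'$ is assumed to be piecewise hemicontinuous.

We replace this scheme by one inequality, (2.9) below. It says that a single ball centered at $x_1$ is invariant under *all* the maps $x\mapsto x-A_n^{-1}(F(x)+G(x))$. These maps are contractions with the same fixed points. Hence the first of them supplies the solution, and each of them brings the iterate closer to it. No estimates of successive steps, Cauchy argument for (NLM), limit of residuals or integrals are needed. The choice of center matters: there may be no invariant ball centered at $x_0$ in the region where the hypotheses hold (Example 3.3).

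The ingredients are classical. The contraction principle is a standard tool for Newton's method with a frozen derivative [8]. For a single contraction, the ball centered at the first iterate is a familiar device [5]. Iterations with varying contractions are treated in [9]. Ferreira and Svaiter simplified the proof of Kantorovich's theorem with invariant sets built from a majorant function [6], and worked with families of iteration maps in [7]; the proof in [6] still sums the steps. What we have not found in the literature is the observation that, with exactly the constants of [1], one ball serves every step of (NLM).

## 2. Semilocal convergence of (NLM)

Write $U(x_0,r)$ and $\overline U(x_0,r)$ for the open and closed balls with center $x_0$ and radius $r$, and $L(X,Y)$ for the bounded linear operators from $X$ to $Y$. Gateaux derivatives and divided differences take values in $L(X,Y)$. Complex spaces are regarded as real ones.

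We use three textbook facts (see, for example, [8]).

- *Banach lemma.* If $A,B\in L(X,Y)$, $A$ is invertible, $\|A^{-1}\|\le\alpha$, $\|B-A\|\le c$ and $\alpha c<1$, then $B$ is invertible and $\|B^{-1}\|\le\alpha/(1-\alpha c)$.
- *Mean value inequality.* If $\Phi$ is Gateaux differentiable on an open convex set and $\|\Phi'\|\le c$ there, then $\Phi$ is $c$-Lipschitz on that set. No continuity of $\Phi'$ is required: apply the scalar mean value theorem to $t\mapsto\ell(\Phi(x+t(y-x)))$ for each functional $\ell$ of norm one.
- *Contraction principle.* A $\gamma$-Lipschitz map of a nonempty closed subset of a Banach space into itself has a fixed point if $\gamma<1$.

The following is [1, Theorem 2.2] with the hemicontinuity hypothesis removed.

**Theorem 2.1.** *Let $\overline U(x_0,r)\subseteq D$ and put $U=U(x_0,r)$. Let $F:D\to Y$ be Gateaux differentiable at each point of $\overline U(x_0,r)$, and let $G:D\to Y$ be continuous, with*

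$$[x,y;G](x-y)=G(x)-G(y)\qquad(x,y\in D). \tag{2.1}$$

*Let $\{z_n\}_{n\ge-1}$ be any sequence in $U$ such that $A_0$ is invertible and $\|A_0^{-1}\|\le\alpha$. Suppose that, for all $x,y,u,v\in U$,*

$$\|F'(x)-F'(z_0)\|\le\varepsilon_0, \tag{2.2}$$

$$\|F'(x)-F'(y)\|\le\varepsilon, \tag{2.3}$$

$$\|[x,y;G]-[u,v;G]\|\le\varepsilon_1. \tag{2.4}$$

*Suppose also that the numbers*

$$\beta=\frac{\alpha}{1-\alpha(\varepsilon_0+\varepsilon_1)},\qquad \gamma=\beta(\varepsilon+\varepsilon_1),\qquad \eta=\alpha\|F(x_0)+G(x_0)\|$$

*satisfy*

$$0<\gamma<1,\qquad \frac{\eta}{1-\gamma}<r. \tag{2.5}$$

*Then the iterates of (NLM) are defined, lie in $U$, and converge to a solution $x^*$ of (1.1). There is no other solution in $\overline U(x_0,r)$, and*

$$\|x_n-x^*\|\le\frac{\gamma^n}{1-\gamma}\,\eta\qquad(n\ge0). \tag{2.6}$$

*Proof.* Put $H=F+G$ and $\delta=\varepsilon+\varepsilon_1$, so that $\gamma=\beta\delta$.

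**The iteration maps.** By (2.2) and (2.4), $\|A_n-A_0\|\le\varepsilon_0+\varepsilon_1$, and $\gamma>0$ forces $\alpha(\varepsilon_0+\varepsilon_1)<1$. By the Banach lemma, every $A_n$ is invertible, with

$$\|A_n^{-1}\|\le\beta. \tag{2.7}$$

The map

$$R_n=A_n-H=\bigl(F'(z_n)-F\bigr)+\bigl([z_n,z_{n-1};G]-G\bigr) \tag{2.8}$$

is $\delta$-Lipschitz on $U$. Indeed, the first summand has Gateaux derivative of norm at most $\varepsilon$ by (2.3), and the second has divided differences of norm at most $\varepsilon_1$ by (2.1) and (2.4). Hence

$$T_n(x)=x-A_n^{-1}H(x)=A_n^{-1}R_n(x)$$

is $\gamma$-Lipschitz on $U$. Its fixed points are the zeros of $H$, and (NLM) reads $x_{n+1}=T_n(x_n)$.

**A common invariant ball.** Let

$$\rho=\frac{\gamma\eta}{1-\gamma},\qquad K=\{x\in X:\|x-x_1\|\le\rho\}.$$

Since $\|x_1-x_0\|\le\eta$ and $\eta+\rho=\eta/(1-\gamma)<r$, we have $K\subseteq U$. From $A_0x_1=R_0(x_0)$ we get $H(x_1)=R_0(x_0)-R_0(x_1)$, so $\|H(x_1)\|\le\delta\eta$. Therefore, for all $x\in K$ and $n\ge0$,

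$$\|T_n(x)-x_1\|\le\|T_n(x)-T_n(x_1)\|+\|A_n^{-1}H(x_1)\|\le\gamma\rho+\gamma\eta=\rho. \tag{2.9}$$

Thus every $T_n$ maps $K$ into itself. In particular, $x_n$ is defined and lies in $K$ for all $n\ge1$.

**Existence of $x^*$.** By the contraction principle, $T_0$ has a fixed point $x^*\in K$. It is a zero of $H$, so every $T_n$ fixes it. Hence $\|x_{n+1}-x^*\|\le\gamma\|x_n-x^*\|$ for all $n\ge0$. Since $\|x_0-x^*\|\le\eta+\rho=\eta/(1-\gamma)$, this gives (2.6) and convergence.

**Uniqueness of $x^*$.** For $y\in U$ we have $\|T_0(y)-x^*\|\le\gamma\|y-x^*\|$. This extends to $y\in\overline U(x_0,r)$ on approaching $y$ along the segment from $x^*$, because $G$ is continuous and a Gateaux differentiable map is continuous along segments. If $H(y)=0$, then $T_0(y)=y$, and so $y=x^*$. $\square$

**Remark 2.2.** (a) As in [1], the sequence $\{z_n\}\subseteq U$ starts at $n=-1$. The estimates for $T_n$ require nothing of $z_n$ and $z_{n-1}$ beyond membership in $U$, and $K$ does not depend on $z_1,z_2,\dots$. These points may therefore be chosen during the iteration, for instance as $z_n=x_n$.

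(b) Differentiability on $\overline U(x_0,r)$ follows from the standing assumption of [1] that $F$ is Gateaux differentiable on $D$. At boundary points it is used only to exclude further solutions there. If $F$ is differentiable only on $U$, the proof gives all the conclusions, with uniqueness in $U$.

## 3. Applications

Once $x^*$ is available, the factor $1/(1-\gamma)$ can be removed from (2.6) for every iterate after $x_0$.

**Corollary 3.1.** *Under the hypotheses of Theorem 2.1,*

$$\|x_n-x^*\|\le\gamma^n\eta\qquad(n\ge1). \tag{3.1}$$

*Proof.* Put $\delta_0=\varepsilon_0+\varepsilon_1$ and $d=\|x_0-x^*\|$. Using (2.2) in place of (2.3) shows that $R_0$ is also $\delta_0$-Lipschitz on $U$. Since $x_1-x^*=A_0^{-1}(R_0(x_0)-R_0(x^*))$, we obtain

$$\|x_1-x^*\|\le\alpha\min\{\delta_0,\delta\}\,d.$$

The first bound gives $d\le\eta+\alpha\delta_0d$, that is, $\alpha d\le\beta\eta$. The second then gives $\|x_1-x^*\|\le\beta\delta\eta=\gamma\eta$. Each later step multiplies the error by at most $\gamma$. $\square$

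The same argument proves the second convergence result of Argyros and Ren [1, Theorem 3.3], again without hemicontinuity.

**Theorem 3.2.** *Let $U$ and $F$ be as in Theorem 2.1, and let $G:D\to Y$ be continuous on $D$ and $\varepsilon_2$-Lipschitz on $U$. Let $\{z_n\}_{n\ge0}\subseteq U$, and take $A_n=F'(z_n)$ in (1.2). Suppose that $A_0$ is invertible with $\|A_0^{-1}\|\le\alpha$, and that (2.2) and (2.3) hold. Put*

$$\beta_0=\frac{\alpha}{1-\alpha\varepsilon_0},\qquad\gamma_0=\beta_0(\varepsilon+\varepsilon_2),\qquad\eta=\alpha\|F(x_0)+G(x_0)\|.$$

*If $0<\gamma_0<1$ and $\eta/(1-\gamma_0)<r$, then the conclusions of Theorem 2.1 hold with $\gamma_0$ in place of $\gamma$.*

*Proof.* Now $\|A_n-A_0\|\le\varepsilon_0$, so the Banach lemma gives $\|A_n^{-1}\|\le\beta_0$. The map $R_n=(F'(z_n)-F)-G$ is $(\varepsilon+\varepsilon_2)$-Lipschitz on $U$. From the definition of $T_n$ onward, the proof of Theorem 2.1 applies with $\beta=\beta_0$ and $\delta=\varepsilon+\varepsilon_2$. $\square$

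We close with an example that shows why $K$ is centered at $x_1$.

**Example 3.3.** Let $X=Y=D=\mathbb R$ and $F=0$. Let $G(x)=x$ for $x\ge0$ and $G(x)=2x/3$ for $x<0$. Use the ordinary divided differences, with $[x,x;G]=1$; all of them lie in $[2/3,1]$. Take

$$x_0=1,\qquad r=\tfrac94,\qquad z_{-1}=\tfrac14,\qquad z_0=\tfrac12,\qquad z_n=-\tfrac1{n+1}\quad(n\ge1).$$

Then $A_0=1$ and $A_2=2/3$. Theorem 2.1 applies with

$$\alpha=\eta=1,\qquad\varepsilon_0=\varepsilon=0,\qquad\varepsilon_1=\tfrac13,\qquad\beta=\tfrac32,\qquad\gamma=\tfrac12,$$

and the common invariant ball is $K=[-1,1]$. On the other hand,

$$|T_2(x_0+s)-x_0|=\frac{3+s}{2}>s\qquad(0\le s\le r).$$

So no closed ball centered at $x_0$ and contained in $\overline U(x_0,r)$ is invariant under $T_2$.

If we start instead from $x_0=-3/2$, the hypotheses hold with the same constants. Then $x_1=-1/2$ and $x^*=0$, so (3.1) is an equality for $n=1$.
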